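# What a DAG and Its Functional Dependencies Imply Together

Claude

*Autonomous unpublished manuscript*

## Abstract

Skeleton learning on joined tables describes a dataset by two graphs: a Directed Acyclic Graph (DAG) and a graph of Functional Dependencies (FDs). We ask what the two graphs imply together, and when they can describe the same data. D-separation gives the implied independencies only when each FD says that a variable is a function of its parents. We give a sound and complete criterion for a DAG with arbitrary FDs: an independence is implied exactly when it can be proved by swapping noise terms between two records. The criterion takes exponential time, and both questions are EXPTIME-complete even for FDs between single columns. Hence no polynomial-time extension of d-separation is complete. When just one column is shared by several keys, there is a sharp threshold. Deciding whether given variables, none an ancestor of another, must determine that column is integer linear algebra for three keys and PSPACE-complete for four.

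## Introduction

Tables built by joins contain many FDs, because a key fixes every attribute attached to it. Ding et al. (2020) observed that such FDs can break faithfulness. Their algorithm REAL extracts the FD induced graph, learns a structure on its roots, and attaches each remaining column to one root. The resulting DAG is *harmonious*, meaning Markovian and minimal.

An analyst then holds two graphs, and each records facts that the other misses. Ding et al. use two lemmas that connect FDs with independence. This raises a question that their paper does not ask: **what are all the consequences of a DAG and an FD graph, and which such pairs can come from one dataset?**

Earlier results lie on either side of this question. If every FD runs from the parents of a variable to that variable, D-separation is complete and takes linear time (Geiger, Verma and Pearl 1990). A column shared by two keys already falls outside this case. On the other side, implication from FDs and two mutual independence statements is undecidable (Li 2024). To our knowledge, even decidability was unknown for one DAG with arbitrary FDs.

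Our contributions are as follows.

1. We give a complete criterion for the independencies and FDs implied by any DAG and any set of FDs (Theorem 1). One distribution satisfies exactly these statements.
2. For the single-sink structure of Ding et al., we give a linear test for up to three keys (Theorem 2) and prove PSPACE-completeness for four (Theorem 3).
3. For general FD graphs, we prove that both implication and compatibility of the two graphs are EXPTIME-complete (Theorem 4).

## Approach

### Preliminaries

Let $G$ be a DAG on a set $\mathcal V$ of $d$ variables. Ranges are finite but otherwise unrestricted. We write $pa(v)$ for the parents of $v$, and $An(v)$ for its ancestors including $v$. A *record* is a joint value of positive probability. The FD $A\xrightarrow{FD}v$ holds if any two records that agree on the set $A$ agree on $v$. It is *unary* if $|A|=1$. The *FD induced graph* has an edge for every unary FD that holds between distinct variables.

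**Definition 1 (forcing).** A *model* of $(G,\Sigma)$ is a distribution that is Markovian to $G$ and satisfies the FDs in $\Sigma$. The pair *forces* a statement if the statement holds in every model.

In $X\perp Y\mid Z$ we allow the sets to overlap. Thus $Z\xrightarrow{FD}W$ is the special case $W\perp W\mid Z$. If a variable $K$ determines $W$, this FD is also equivalent to $W\perp K\mid Z$.

**Definition 2 (realizable).** Let $F$ be a directed graph on $\mathcal V$, read as a set of unary FDs. The pair $(G,F)$ is *realizable* if some distribution has no constant variable, has FD induced graph exactly $F$, and is Markovian to $G$ but to no proper subgraph of $G$.

### Approach Overview

A Markovian distribution can be generated with one independent noise term per variable. Take two records that agree on $Z$, and mix their noise terms in all $2^d$ ways. The DAG and the FDs force certain equalities among the resulting records, and these equalities decide every independence given $Z$. We state this criterion first and then study its cost on single-sink and general structures. All proofs are in the appendix.

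### The Swap Criterion

**Definition 3 (swap table).** Fix $Z\subseteq\mathcal V$. The rows of the table are the vectors $u\in\{0,1\}^{\mathcal V}$, including the constant vectors $\mathbf 0$ and $\mathbf 1$. Let $(\equiv_v)_{v\in\mathcal V}$ be the least family of equivalence relations on rows that obeys the rules below. Here $u\equiv_A w$ means $u\equiv_v w$ for all $v\in A$.

- **(S1)** $\mathbf 0\equiv_Z\mathbf 1$.
- **(S2)** If $u\equiv_{pa(v)}w$ and $u_v=w_v$, then $u\equiv_v w$.
- **(S3)** If $A\xrightarrow{FD}v$ is in $\Sigma$ and $u\equiv_A w$, then $u\equiv_v w$.

The entry in row $u$ and column $v$ is the $\equiv_v$-class of $u$. Let $P_Z$ be the distribution of the entries of a uniformly random row.

**Theorem 1 (soundness and completeness).** $(G,\Sigma)$ forces $X\perp Y\mid Z$ if and only if some row $u$ satisfies
$$u\equiv_{X\cup Z}\mathbf 0\quad\text{and}\quad u\equiv_{Y\cup Z}\mathbf 1 .$$
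If there is no such row, then $P_Z$ is a model that violates the statement. ■

```
Algorithm 1 SwapTest
Input: G, Σ, X, Y, Z
1: give every cell of the table its own label
2: in each column of Z, merge the labels of rows 0 and 1
3: while (S2) or (S3) equates two different labels do
4:     merge them
5: return whether some row matches row 0 on X∪Z and row 1 on Y∪Z
```

There are at most $d2^d$ merges, and each is found by sorting the rows once per rule. The running time is therefore $4^d$ times a polynomial in the input size.

**Corollary 1.** Some model of $(G,\Sigma)$ satisfies only the forced independence statements. Moreover, $(G,F)$ is realizable if and only if it forces none of the following:

- that some variable is constant;
- a unary FD between distinct variables that is not in $F$;
- $v\perp p\mid pa(v)\setminus\{p\}$ for some edge $p\to v$ of $G$. ■

So faithfulness has a version that never conflicts with FDs, namely the assumption that every independence in the data is forced.

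### Single-Sink Structure

Let $G_1$ be any DAG on a set $\mathcal V_1$, and let $X_1,\dots,X_k\in\mathcal V_1$ be *keys*. Add a column $W$ and put $\Sigma=\{X_j\xrightarrow{FD}W:1\le j\le k\}$. Let $G$ be $G_1$ together with $X_1\to W$. This is the DAG prescribed by Theorems 2 and 3 of Ding et al.

**Single-Sink Problem.** Given a set $Z\subseteq\mathcal V_1$ of non-key variables, none an ancestor of another, decide whether $Z\xrightarrow{FD}W$ is forced.

**Definition 4 (block game).** Let $O_j$ be the set of variables with a directed path to $X_j$ that avoids $Z$, including $X_j$ itself. Build a family $\mathcal B_j$ of disjoint *blocks* as follows.

1. Start with the sets $An(z)$ for $z\in Z\cap An(X_j)$, and unite overlapping sets until they are disjoint.
2. Discard the sets that meet $O_j$.
3. Add $\{v\}$ for each $v\in\mathcal V_1\setminus An(X_j)$.

A state is a vector in $\{0,1\}^{\mathcal V_1}$. A move flips all bits of a block on which the state is constant. The game is *won* by going from $\mathbf 0$ to $\mathbf 1$.

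**Lemma 1.** $Z\xrightarrow{FD}W$ is forced if and only if the block game can be won. ■

Counting the net flips of each block gives a linear necessary condition. With three keys it is also sufficient.

**Theorem 2 (three keys).** For $k\le3$, $Z\xrightarrow{FD}W$ is forced if and only if there are integers $n_B$, one for each block of each family, with
$$\sum_{B\ni v}n_B=1\qquad\text{for all }v\in\mathcal V_1. \tag{1}$$
This can be decided in polynomial time. ■

**Theorem 3 (four keys).** For every fixed $k\ge4$, the Single-Sink Problem is PSPACE-complete. This holds even for instances realized by a distribution whose margin on $\mathcal V_1$ is faithful to $G_1$. ■

### General Structure

With several determined columns, equalities can pass back and forth between the DAG and the FDs. This is enough to simulate an alternating computation.

**Theorem 4.** The following problems are EXPTIME-complete.

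1. Does one mutual independence statement, together with a set of FDs, imply a given FD?
2. Does $(G,\Sigma)$ force a given independence statement? Hardness holds when $\Sigma$ is unary and the statement is a unary FD.
3. Is $(G,F)$ realizable?

Hardness in 2 and 3 holds for FD graphs with no directed path of length two. ■

Since $\mathrm P\ne\mathrm{EXPTIME}$, no polynomial-time criterion reads all the independencies from a DAG and an FD graph. This conclusion rests on no unproved assumption.

## Examples

Our results are theoretical, and we report no experiments. Two small instances illustrate Theorem 2. In both, $a,b,c$ have no parents, and $z_{pq}$ has parents $p$ and $q$.

**An FD that is forced.** Let the keys have parent sets $\{z_{ab},c\}$, $\{z_{bc},a\}$ and $\{a,c\}$, and let $Z=\{z_{ab},z_{bc}\}$. No subset of $Z$ d-separates any two keys. On $a,b,c$ the blocks are $\{a,b\}$, $\{b,c\}$ and $\{b\}$, and every other variable is a singleton block. The coefficients $1,1,-1$ extend to a solution of (1). Hence every column shared by the three keys is a function of $Z$.

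**An FD that is not forced.** Add $z_{ca}$ to $Z$, and give the third key the parents $\{z_{ca},b\}$ instead. Now (1) requires $n_1+n_2=n_2+n_3=n_3+n_1=1$, which has no integer solution. A counterexample takes $a,b,c$ to be fair bits, $z_{pq}=p\oplus q$, and $W$ and all keys equal to $a\oplus b\oplus c$.

## Related Work

**Separation with determinism.** D-separation (Geiger, Verma and Pearl 1990) handles variables that are functions of their parents. Chen and Darwiche (2024) study causal identification under such constraints, and Mooij (2026) gives a related criterion for bipartite graphs. Mabrouk et al. (2014) and Ding et al. (2020) learn structure in the presence of FDs. Theorem 1 places no restriction on how the FDs sit relative to the DAG.

**Factored spaces.** Garrabrant et al. (2024) characterize the independencies that hold among *given* functions on a product space under all product measures. Their criterion splits the coordinates into two parts, and our swap uses the same idea. In our problem the functions and their ranges are unknown, and only the FDs constrain them. Theorem 1 shows that one finite table covers all these choices.

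**Implication problems.** Li (2024) proves undecidability for two DAGs, and for FDs with two mutual independence statements. Theorem 4 gives the exact complexity for FDs with one. Algorithm 1 is a form of the database chase (Maier, Mendelzon and Sagiv 1979), and the product construction behind Corollary 1 is classical (Fagin 1982; Geiger and Pearl 1993). A shared sink is a common function in the sense of Gács and Körner (1973).

## Conclusions

One table of $2^d$ rows per conditioning set decides every independence and FD implied by a DAG and arbitrary FDs. The problem is EXPTIME-complete, and a single column shared by four keys already makes it PSPACE-hard. The linear test for three keys assumes that no member of $Z$ is an ancestor of another. We leave open the complexity of three keys without that assumption.

## Appendix: Proofs

### Proof of Theorem 1

By (S2), column $v$ is a function of its parent columns and the independent bit $u_v$. So $P_Z$ is Markovian to $G$, and it satisfies $\Sigma$ by (S3). Rows $\mathbf 0$ and $\mathbf 1$ agree on $Z$. If $X\perp Y\mid Z$ holds in $P_Z$, some record therefore combines the $X\cup Z$ entries of row $\mathbf 0$ with the $Y\cup Z$ entries of row $\mathbf 1$. This gives the required row.

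Conversely, suppose such a row $u$ exists, and take any model. Write $v=\omega_v(pa(v))$, where the $\omega_v$ are independent random functions with finitely many possible values. Let $R(\omega)$ be the record generated by $\omega$. For noise vectors $\omega,\omega'$ of positive probability and a row $w$, let $\omega^w$ take $\omega'_v$ where $w_v=1$ and $\omega_v$ elsewhere. Each $\omega^w$ has positive probability.

Suppose $R(\omega)$ and $R(\omega')$ agree on $Z$. The relations "$R(\omega^w)$ and $R(\omega^{w'})$ agree on $v$" obey (S1)–(S3), so they contain $\equiv_v$. Hence $R(\omega^u)$ agrees with $R(\omega)$ on $X\cup Z$ and with $R(\omega')$ on $Y\cup Z$. Exchanging $\omega$ and $\omega'$ shows that $R(\omega^{\mathbf 1-u})$ also has the same value on $Z$.

Now let $\omega,\omega'$ be independent copies of the noise. The map $(\omega,\omega')\mapsto(\omega^u,\omega^{\mathbf 1-u})$ is a bijection that preserves probability. It sends pairs showing $(x,z)$ and $(y,z)$ to pairs showing $(x,y,z)$ and $z$. Therefore
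$$P(x,z)P(y,z)\le P(x,y,z)P(z).$$
Both sides sum to $P(z)^2$ over $x$ and $y$, so equality holds throughout. ■

### Proof of Corollary 1

The *product* of several models draws independently from each and makes each variable the tuple of its values. It is again a model. Conditional mutual information adds over the factors, so a statement holds in the product exactly when it holds in every factor. The product of all $P_Z$ proves the first claim.

A distribution Markovian to $G$ is Markovian to a proper subgraph exactly when some single edge $p\to v$ can be deleted. This happens exactly when $v\perp p\mid pa(v)\setminus\{p\}$. Realizability thus asks for one model that violates all the listed statements, and the first claim supplies it unless one of them is forced. ■

### Proof of Lemma 1

The relations for $\mathcal V_1$ come from (S1) and (S2) alone, and can be computed in topological order. For $v\in\mathcal V_1\setminus Z$, rule (S2) is an equivalence. A variable $z\in Z$ has no other ancestor in $Z$. So $u\equiv_z w$ exactly when $u$ and $w$ agree on $An(z)$ or are both constant on it.

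No directed path contains two members of $Z$. Unfolding (S2) from $X_j$ therefore shows that $u\equiv_{X_j}w$ exactly when the rows agree on $O_j$ and $u\equiv_z w$ for all $z\in Z\cap An(X_j)$. If such rows differ somewhere in one of these sets $An(z)$, they are constant and opposite on it, and this spreads to the overlapping sets. Hence, on $\mathcal V_1$, $u\equiv_{X_j}w$ says that $w$ arises from $u$ by moves in $\mathcal B_j$. The bit $u_W$ is unrestricted.

Rule (S2) for $W$ follows from $X_1\xrightarrow{FD}W$. So $\equiv_W$ is generated by the relations $\equiv_{X_j}$. By Theorem 1, the FD is forced exactly when $\mathbf 0\equiv_W\mathbf 1$. ■

### Proof of Theorem 2

Give each block a *counter*, equal to its upward flips minus its downward flips. The bit at $v$ is the sum of the counters of the blocks containing $v$. A play is thus the same as a walk that starts with all counters zero, changes one counter by $\pm1$ at each step, and keeps all these sums in $\{0,1\}$. A winning play ends at a solution of (1).

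Conversely, let $(n_B)$ solve (1), adding empty families if $k<3$. Put
$$\alpha_1=\tfrac23+\tfrac{\sqrt2}{100},\qquad \alpha_2=\tfrac23+\tfrac{\sqrt3}{100},\qquad \alpha_3=2-\alpha_1-\alpha_2 .$$
All three lie in $(\frac13,1)$. At time $t\in[0,1]$, give $B\in\mathcal B_j$ the counter $\lfloor y_B(t)\rfloor$, where
$$y_B(t)=\alpha_j+t\,(n_B-\tfrac13).$$
This counter starts at $0$ and ends at $n_B$. It changes only at the finitely many *critical* times when $y_B$ is an integer. Two families never share a critical time, because $1,\alpha_i,\alpha_j$ are linearly independent over $\mathbb Q$ for $i\ne j$.

Fix $v$ and a time that is not critical. From each family take $y_B(t)$ for the block containing $v$. If family $j$ has no such block, take $\alpha_j-t/3$, which lies in $(0,1)$. By (1), the three numbers sum to $2$. Their fractional parts then sum to an integer strictly between $0$ and $3$. So their floors sum to $0$ or $1$.

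At a critical time, counters of only one family change, each by $\pm1$. Their blocks are disjoint, so the changes can be made one at a time. This is a winning play. Finally, integer linear equations can be solved in polynomial time (Kannan and Bachem 1979). ■

### Proof of Theorem 3

Membership in PSPACE follows from Lemma 1 and Savitch's theorem.

For hardness we use constraint logic (Hearn and Demaine 2005). An instance is a cubic graph in which each vertex is an AND, with edge weights $2,1,1$, or an OR, with edge weights $2,2,2$. An orientation is legal if every vertex has incoming weight at least $2$. A move reverses one edge and preserves legality. Given a legal orientation and an edge $e^*$, it is PSPACE-complete to decide whether $e^*$ can ever be reversed.

**Step 1: a Boolean system.** Introduce a bit $h_{e,v}$ for each edge $e$ and each endpoint $v$. Call an assignment *valid* if all the following *forms* lie in $\{0,1\}$:

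- each single bit;
- the sum of the two bits of each edge;
- at an AND vertex, $h+h'-1$, where $h$ belongs to the weight-2 edge and $h'$ to either weight-1 edge;
- at an OR vertex, the sum of its three bits minus $1$.

Represent a legal orientation by turning on all incoming bits at each AND vertex and exactly one incoming bit at each OR vertex. This is valid. Let $s$ represent the initial orientation. Let $a$ be the bit of $e^*$ at its initial tail, so that $s_a=0$.

We claim that $e^*$ can be reversed exactly when valid single-bit changes from $s$ can turn $a$ on. To redirect an edge $e$ from head $v$ to head $v'$, do the following.

1. If $v$ is an OR vertex and $h_{e,v}$ is on, turn on another incoming bit at $v$.
2. Turn $h_{e,v}$ off.
3. If $v'$ is an AND vertex, turn $h_{e,v'}$ on.

Once $e^*$ has been reversed, $a$ is on or can be turned on. Conversely, given valid changes, direct each edge toward the endpoint whose bit was on most recently. Keep its initial direction if neither bit has been on. Every bit that is on then belongs to an incoming edge, so all these orientations are legal. Each change reverses at most one edge. This proves the claim.

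**Step 2: a game with four families.** Each bit shares a form with at most three other bits, of which at most one is at another vertex. The resulting conflict graph has maximum degree at most three and contains no $K_4$. By the constructive form of Brooks' theorem (Lovász 1975), we can properly colour it with the colours $2,3,4$ in polynomial time. Name the colours so that $a$ has colour $3$.

Take a counter $n_h$ for each bit $h$, with the colour of $h$. Add a counter $I$ of colour $3$, a counter $I'$ of colour $4$, and counters $c_1,\dots,c_7$. Give $c_i$ colour $1$ for even $i$ and colour $2$ for odd $i$. The ground set $\Omega$ has one element for each of these sums:

- **(a)** $I$, $\;I'$, $\;I+I'+c_1$ and $I+I'+c_7$;
- **(b)** $I+c_i+c_{i+1}$ for $i=1,3,5$, and $I'+c_i+c_{i+1}$ for $i=2,4,6$;
- **(c)** $I'+n_a+c_3+c_4$;
- **(d)** for each form $\ell$, the sum $c_2+\sum_{h\in\ell}n_h$ if $\ell(s)=1$, and $c_6+\sum_{h\in\ell}n_h$ if $\ell(s)=0$.

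The block of a counter is the set of sums that contain it. No sum repeats a colour, so each colour is a family of disjoint blocks. When $c_2=1$ and $c_6=0$, the sum (d) equals $\ell(s+n)$.

Suppose $a$ can be turned on. The following play keeps every sum in $\{0,1\}$ and ends with all sums equal to $1$.

1. Raise $I$, lower $c_1$, and raise $c_2$.
2. Use the counters $n_h$ to turn $a$ on.
3. Lower $c_3$ and raise $c_4$.
4. Undo the moves of item 2 in reverse order.
5. Lower $c_5$, raise $c_6$, lower $c_7$, and raise $I'$.

Conversely, take a winning play with counter vectors $N(0),\dots,N(L)$. By (a), it has a stretch on which $(I,I')$ is constantly $(1,0)$ or constantly $(0,1)$, entered from $(0,0)$ and left to $(1,1)$. The walk $\tau\mapsto N(L)-N(L-\tau)$ is also a winning play, and it exchanges the two cases. So assume $(I,I')=(1,0)$.

Put $\delta_i=(-1)^ic_i$. On this stretch, (a) and (b) give
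$$1\ge\delta_1\ge\delta_2\ge\dots\ge\delta_7\ge0 .$$
At its start $I$ has just risen, so $I+I'+c_1=1$ and all $\delta_i$ are $0$. At its end $I'$ is about to rise, so $I+I'+c_7=0$ and all $\delta_i$ are $1$.

Let $\tau_2$ be the first time in the stretch with $\delta_3=1$. Then $\delta_4=0$, so (c) gives $n_a\ge1$. Let $\tau_1$ be the last earlier time at which $\delta_2$ rose. From $\tau_1$ to $\tau_2$ we have $c_2=1$ and $c_6=0$. So $s+n$ moves through valid assignments and ends with $a$ on.

At $\tau_1$, every sum containing $c_2$ equals $1$. The single-bit forms then give $s+n\ge s$. All forms are monotone, so every assignment between $s$ and $s+n$ is valid. Hence $a$ can be turned on from $s$.

**Step 3: a DAG.** Add empty families if $k>4$. Make each element of $\Omega$ a parentless variable. For each block $B$, add a variable $z_B$ with parents $B$, and let $Z$ be the set of all $z_B$. The parents of $X_j$ are the $z_B$ of family $j$ and the elements of $\Omega$ that family $j$ does not cover.

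Definition 4 gives the blocks $B\cup\{z_B\}$, together with singleton blocks for every $z_B$ and every key. The added bits can be set at will, so this game is equivalent to that of Step 2.

It remains to realize the instance. Take a strictly positive distribution faithful to $G_1$ (Meek 1995), with $W$ constant. Take a second model in which $\Omega$ consists of fair bits, $z_B$ lists the bits of $B$, and $W$ and every key list all the bits. No block equals $\Omega$. The product of the two models therefore realizes $(G,\Sigma)$, and its margin on $\mathcal V_1$ is faithful to $G_1$. ■

### Proof of Theorem 4

Problems 2 and 3 are in EXPTIME by Theorem 1 and Corollary 1. Problem 1 is a case of Problem 2: put a complete DAG on each of the independent groups, and append the remaining variables with all predecessors as parents.

**Step 1: set constraints.** Consider unknown subsets of $\{0,1\}^m$ subject to constraints of three kinds:
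$$\text{(L) } S\supseteq\{x:x_i=b\},\qquad \text{(M) } S\supseteq S'\cap S'',\qquad \text{(E) } S\supseteq\exists_iS'.$$
Here $\exists_iS'$ is the set of strings that agree with some member of $S'$ outside position $i$. We drop the vacuous constraints (M) with $S\in\{S',S''\}$. Deciding whether a designated set $S^*$ is nonempty in the least solution is EXPTIME-hard.

To see this, recall that alternating polynomial space equals EXPTIME (Chandra, Kozen and Stockmeyer 1981). Encode the configurations of such a machine as bit strings. A choice of state, head position and scanned symbol is a conjunction $\gamma$ of literals. Each move from it overwrites some bits with constants, described by a conjunction $\eta$. The configurations that this move sends into a set $S$ form
$$\gamma\cap\exists_{\text{bits of }\eta}(\eta\cap S).$$
Require $S$ to contain the configurations in accepting states. Require it also to contain the displayed set for each move of an existential $\gamma$, and the intersection of these sets over all moves of a universal $\gamma$. Let $S^*$ contain the intersection of $S$ with the set holding only the initial configuration. Auxiliary unknowns reduce all this to polynomially many constraints (L), (M) and (E).

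**Step 2: FDs over independent sources.** Take mutually independent *sources* $x_1,\dots,x_m,r,f$. Introduce the *derived columns* in the table below. Each listed set is the body of an FD, called a *rule*, whose head is that column. Every derived column also has a *base rule*, whose body is the set of all sources. We write $x$ for $x_1,\dots,x_m$, and $x_{-i}$ for this list without $x_i$. We put $E_{i,0}=D_{x_ir}$.

The intended values refer to sources that are bits. Let $[f]_S$ be a blank if $(x_1\oplus r,\dots,x_m\oplus r)\in S$, and $f$ otherwise. Unknown sets are evaluated at the least solution.

| Column | Bodies | Intended value |
|---|---|---|
| $D_{pq}$, for $pq=x_ir,\ x_if,\ rf$ | $\{p,q\}$ | $p-q$ |
| $J_i$ | $\{D_{x_if},r\}$, $\{D_{rf},x_i\}$ | $x_i+r-f$ |
| $E_{i,1}$ | $\{J_i,f\}$, $\{x_i,r\}$ | $x_i+r$ |
| $H$, one per constraint (L) | $\{E_{i,b},f\}$, $\{E_{i,b},D_{rf}\}$ | $(E_{i,b},[f]_{\{x:x_i=b\}})$ |
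| $H$, one per constraint (E) | $\{T_{S'}\}$, $\{x_{-i},r,f\}$ | $(x_{-i},r,[f]_{\exists_iS'})$ |
| $T_S$, one per unknown | $\{H,x,r\}$ for each (L) or (E) on $S$; $\{T_{S'},T_{S''}\}$ for each (M) on $S$ | $(x,r,[f]_S)$ |
| $Y$ | $\{f\}$, $\{T_{S^*}\}$ | $f$ |

We claim that the columns $D_{pq}$ must jointly determine $Y$ exactly when $S^*\ne\emptyset$.

Suppose $S^*=\emptyset$. Let the sources be fair bits, and use the intended values. All rules hold:

- $E_{i,b}$ reveals $x_i\oplus r$. When $x_i\oplus r\ne b$ it also reveals $r$, and then $D_{rf}$ reveals $f$. This verifies the rules for the first kind of $H$.
- Given $x$ and $r$, the value $[f]_S$ determines $[f]_{\tilde S}$ for every $\tilde S\supseteq S$. Likewise $[f]_{S'}$ and $[f]_{S''}$ determine $[f]_{S'\cap S''}$. Also, $[f]_{\exists_iS'}$ does not depend on $x_i$. This verifies the rules for $T_S$ and the second kind of $H$.
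- $T_{S^*}$ reveals $f$, because $S^*$ is empty. The remaining rules are immediate.

The records with all sources $0$ and all sources $1$ agree on every $D_{pq}$ and differ on $Y$.

Now suppose $S^*\neq\emptyset$. Take any distribution with independent sources that satisfies the rules, and two records that agree on every $D_{pq}$. For each source, label its value in the first record $0$ and its value in the second record $1$. Every mixture of these values has positive probability. By the base rules, each derived column is a function of the labels $(x,r,f)$. We display only the labels on which its rules allow it to depend.

We have $D_{pq}(0,0)=D_{pq}(1,1)$. The rules for $J_i$ give
$$J_i(1,0,0)=J_i(1,1,1)=J_i(0,1,0),$$
and hence $E_{i,1}(1,0)=E_{i,1}(0,1)$. So $E_{i,b}(b,0)=E_{i,b}(1-b,1)$ for both values of $b$. For a constraint (L), it follows that
$$H(b,0,0)=H(1-b,1,1)=H(b,0,1).$$

Put $\hat S=\{x:T_S(x,0,0)=T_S(x,0,1)\}$. These sets satisfy (L) by the last display, and (M) by its rule. For (E), the column $H$ takes equal values at $(x,0,0)$ and $(x,0,1)$ whenever $x\in\hat S'$. It does not depend on $x_i$, so the same holds for $x\in\exists_i\hat S'$. Hence $\hat S\supseteq\exists_i\hat S'$.

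The sets $\hat S$ thus contain the least solution, so some $x$ lies in $\hat S^*$. Then $Y(x,0,0)=Y(x,0,1)$. Since $Y$ depends only on $f$, the two records agree on $Y$. This proves the claim and the hardness of Problem 1.

**Step 3: unary FDs.** For every derived column $T$ other than the $D_{pq}$, add a private source $e_T$ to the body of each rule with head $T$. List each base rule twice. Define $G$ and $F$ as follows.

- Sources have no parents.
- Each rule has a *key* variable whose parents in $G$ are the body of the rule. In $F$, the key points to the head.
- The only parent in $G$ of a derived column is the key of the second copy of its base rule.
- A variable $Q$ has parents $x,r,f,e_Y$ in $G$. In $F$, it points to $e_Y$ and to every $D_{pq}$.

Then $G$ is acyclic, and $F$ has no directed path of length two.

Suppose $S^*\ne\emptyset$. Every rule has a key with no children in $G$. In any model, this key determines the head and is independent of the head given the body. So the body determines the head. Two records that agree on $Q$ agree on $e_Y$ and on all $D_{pq}$. Apply Step 2 with the private sources fixed at their values in the first record. Since $Y$ is a function of $(f,e_Y)$, the records agree on $Y$. Thus $Q\xrightarrow{FD}Y$ is forced. This FD is not in $F$, so $(G,F)$ is not realizable.

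Suppose $S^*=\emptyset$. Let $P_0$ use the intended values, with constant private sources, each key equal to its head, and $Q$ listing the $D_{pq}$. This is a model in which $Q$ does not determine $Y$. That proves the hardness of Problem 2.

It remains to show that $(G,F)$ is realizable in this case. Call a set $C$ of variables *admissible* if exactly one member has no $G$-parent in $C$, and $C$ contains all $F$-parents of its members. Copying one fair bit to all of $C$, with everything else constant, gives a model. In this model no variable outside $C$ determines a member of $C$.

The following sets are admissible, once $Q$ is added to any that contains $e_Y$ or a column $D_{pq}$:

- a single source, a single key, or $\{Q\}$;
- a derived column $T$ that has a private source, together with $e_T$ and the keys with head $T$;
- a column $D_{pq}$, together with the keys with that head and either one of $p,q$.

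These sets cover all variables, so none is forced to be constant. Their models refute every unary FD outside $F$, except for $e_T\xrightarrow{FD}T$ and $Q\xrightarrow{FD}Y$. The model $P_0$ refutes those.

Finally, consider an edge $p\to v$ of $G$. To refute $v\perp p\mid pa(v)\setminus\{p\}$, it suffices to find an admissible set containing $p$ and $v$ but no other parent of $v$. If $v$ is derived, use a set listed for $v$. Otherwise, add $v$ to a set listed for $p$. This works because no body contains its own head, $e_T$ occurs only in rules with head $T$, and no body contains a column $D$ together with one of its two sources. By Corollary 1, $(G,F)$ is realizable. EXPTIME is closed under complement, so Problem 3 is hard as well. ■
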